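# How much room do change-points need in $\mathcal X$-armed bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strategies that detect changes and restart assume that the changes are large and far apart. We determine how far this assumption can be relaxed for $\mathcal X$-armed bandits with Matérn-$\alpha$ rewards in dimension $d$. Let every stationary period last at least $L$ of the $T$ steps, let every change have $\mathcal L_2$-norm at least $\Delta$, and put $q=\alpha/(2\alpha+d)$. Suppose the times of the changes may react to the agent, and $L\le T^{1-\Omega(1)}$. We prove that the regret rate of an agent who is told the change-points is attainable if and only if $\Delta^2L\ge T^q$, up to logarithms. Just beyond this threshold the optimal regret is larger by the factor $(T^q/\Delta^2L)^{q^2/(1+q^2)}$. For change-points fixed in advance, we find the optimal factor for all $L$ and all small $\Delta$ when the guarantee must hold in every period. Both lower bounds are matched by one family of strategies.

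## 1 Introduction

In an $\mathcal X$-armed bandit problem an agent repeatedly picks a point of a continuous set and observes a noisy value of an unknown function there. Avanesov [1] let this function change abruptly an unknown number of times. He combined GP-UCB with a change-point detector and argued that not knowing the change-points costs nothing asymptotically, with the same behavior in all stationary periods. His theorem assumes

$$\Big(\frac{\log T}{\Delta}\Big)^{2+\frac2{2\alpha+d}}\sqrt{\max_iT_i}=o\big(\min_iT_i\big),\tag{1.1}$$

where $T_i$ are the lengths of the periods and $\Delta$ is the smallest $\mathcal L_2$-norm of a change. We ask what the right condition is, and what is lost when it fails.

Formally, let $\mathcal X=[0,1]^d$ and let $k$ be a Matérn kernel of smoothness $\alpha>1$ with $k(x,x)=1$. An environment consists of deterministic functions $f_1,f_2,\dots$ with $\|f_i\|_k\le1$ and change-points $0=\tau_0<\dots<\tau_K=T$. At a step $t\in(\tau_{i-1},\tau_i]$ the agent plays $X_t$ and receives
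$$y_t=f_i(X_t)+\xi_t,$$
where the $\xi_t$ are independent standard Gaussians. Write $T_i=\tau_i-\tau_{i-1}$, $f_i^*=\max f_i$ and
$$R^{(i)}=\sum_{\tau_{i-1}<t\le\tau_i}\big(f_i^*-f_i(X_t)\big),\qquad R_T=\sum_iR^{(i)}.$$
In an *$(L,\Delta)$-environment* we always have $T_i\ge L$ and $\|f_i-f_{i+1}\|\ge\Delta$. Here $L\le T$ is a positive integer, $\|\cdot\|$ is the $\mathcal L_2$-norm, and $K=1$ is allowed.

The change-points are *fixed* if they are deterministic, as in [1]. More generally, they are *reactive* if the decision to change after step $t$ is a function of $X_1,\dots,X_t$. An example is an opportunity that disappears once it has been used often enough. The functions are chosen in advance in both cases.

Put
$$q=\frac{\alpha}{2\alpha+d},\qquad p=1-q,\qquad\theta=\frac qp=\frac{\alpha}{\alpha+d}.$$
The stationary minimax regret is at least $cT^p$ [15]. An agent who is told the change-points pays $T_i^p$ in period $i$, up to logarithms. We therefore define two prices of not being told:
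$$\Pi_{\rm tot}=\inf\sup_{\rm reactive}\frac{\mathbb E R_T}{\mathbb E\sum_iT_i^p},\qquad \Pi_{\rm per}=\inf\sup_{\rm fixed}\max_i\frac{\mathbb ER^{(i)}}{T_i^p}.$$
The infima are over all randomized strategies, which may know $T,L,\Delta$. The suprema are over $(L,\Delta)$-environments.

These are the two guarantees for which a condition like (1.1) matters. For the total regret under fixed change-points one should not expect any such condition to be necessary, and for Lipschitz rewards none is [13].

Our contribution is as follows.

- We locate the threshold $\Delta^2L\approx T^q$ for $\Pi_{\rm tot}$, and find the exact exponent with which the price grows past it.
- We determine $\Pi_{\rm per}$ up to logarithms for all $L$ and all $\Delta$ below a constant.
- On the favorable side of the threshold, we attain $\sum_iT_i^p$ up to logarithms without knowing $K$, $L$ or $\Delta$.

Section 2 describes the strategy. Section 3 states the results and compares them with earlier work, and Section 4 lists open questions. The proofs are in the appendices, lower bounds first.

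## 2 The proposed strategy

Constants $c,C,\dots$ depend only on $k$ and $d$, and $T$ is large. The symbols $\lesssim$ and $\approx$ hide constants and powers of $\log T$, while $\asymp$ hides only constants. We often use
$$1/\theta=1+d/\alpha,\quad q(1+\theta)=\theta,\quad p(1-\theta)=1-2q,\quad 1-\theta-p=-q\theta.$$

### 2.1 Background: a tracker

For $0<\gamma\le1/2$ let
$$\Phi_\gamma(n)=\gamma n+n^{1-\theta}\gamma^{-\theta}.$$
By the weighted AM–GM inequality, $\Phi_\gamma(n)\ge n^p\ge\sqrt n$. Appendix C constructs a procedure $\mathrm{Track}(\gamma)$ whose regret over *any* $n$ consecutive steps without a change is at most $\ell\,\Phi_\gamma(n)$, whatever happened before. Here $\ell=C\log^3T$.

### 2.2 Change-point detection procedure

Draw $x_1,\dots,x_T$ independently and uniformly from $\mathcal X$, once. A *probe* draws $u\in\{1,\dots,T\}$ with probability proportional to $1/u$ and plays $x_u$. This allocation follows Levin's work investment idea from property testing (see [3]).

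Alarms split time into *episodes*. Every run of $n$ successive probes of one point within the current episode gives the interval
$$\text{mean reward}\pm\sqrt{12\log T/n}.$$
An alarm is raised when two intervals for the same point are disjoint.

Put $n^*=\lceil C\Delta^{-2}\log^3T\rceil$. We call a period *probed* once it contains $n^*$ probes of the current episode.

### 2.3 The algorithm

The parameters are $\rho\ge1$, an integer $b\ge1$, and a set $\mathcal N$ that is either empty or equal to $\{L,2L,4L,\dots\}\cap[1,T]$.

**Algorithm 1.** Each episode consists of *stages* of lengths $H=1,2,4,\dots$ At the start of a stage set
$$\gamma=\min\{1/2,\ \rho H^{-q}\},\qquad a_n=\frac{\gamma}{2(n^p+bn/L)},$$
and start a new copy of $\mathrm{Track}(\gamma)$, the *main tracker*. Fill the stage with independent *moves*, cut short if the stage ends:

1. With probability $\gamma$, make a *burst* of $b$ probes.
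2. With probability $ba_n$ for each $n\in\mathcal N$, make an *audit* of size $n$. It lasts $2n$ steps, arranged in cycles of length $\lfloor L/2\rfloor$. The first $b$ steps of each cycle are probes. All its other steps are played by one new copy of $\mathrm{Track}(n^{-q}/2)$.
3. Otherwise, let the main tracker play $b$ steps.

Let $V$ be the largest value of $\bar y_I-\ell/\sqrt{|I|}$ so far, where $I$ ranges over sets of consecutive steps of any one tracker of this stage and $\bar y_I$ is the mean reward. Besides the alarms of Section 2.2, raise an alarm when
$$\sum_{t\text{ a main step of this stage}}(V-y_t)>2\ell\,\Phi_\gamma(H).\tag{2.1}$$

The moves are well defined because $\sum_nba_n\le\gamma$. Random fresh runs and tests like (2.1) are ideas from [2, 16]. The probes inside an audit prevent a reactive environment from evading it unnoticed.

## 3 Theoretical analysis

Throughout, $0<\Delta\le\Delta_0$ for a small constant $\Delta_0$. Define
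$$\kappa=\frac{T^q}{\Delta^2L},\qquad\nu=\frac{q^2}{1+q^2}=\frac{\alpha^2}{\alpha^2+(2\alpha+d)^2}.$$

**Theorem 3.1.** There is $c_0>0$ such that, whenever $\kappa\le(T/L)^{c_0}$,
$$\Pi_{\rm tot}\approx\max\{1,\kappa\}^{\nu}.$$
If $\kappa>(T/L)^{c_0}$, then $\Pi_{\rm tot}\gtrsim(T/L)^{c_0\nu/2}$.

**Theorem 3.2.** For all $L$ and $\Delta$, we have $\Pi_{\rm per}\approx\max\{1,\min\{\rho_1,\rho_2,\rho_3\}\}$, where
$$\rho_1=T^{\frac{q^2}{1+q}},\qquad\rho_2=(T/L)^{q^2},\qquad\rho_3=\Delta^{-\frac d{\alpha+d}}\sqrt{T^q/L^p}.$$

**Theorem 3.3.** Run Algorithm 1 with $\rho=b=1$ and $\mathcal N=\emptyset$. In every reactive $(L,\Delta)$-environment with all $T_i\le M$ and $\Delta^2L\ge CM^q\log^3T$,
$$\mathbb ER_T\le C\log^3T\ \mathbb E\sum_iT_i^p.$$

The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

We first compare with [1]. Since $q<1/2$, Theorem 3.3 weakens both exponents in (1.1). It also has the optimal rate in $T_i$ and no factor depending on $\Delta$. By Theorem 3.1, for $M=T$ and $L\le T^{1-\Omega(1)}$, only logarithms can still be removed from its condition.

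A guarantee in every period needs more room. For constant $\Delta$ its threshold is $L\approx T^{\alpha/(\alpha+d)}$, which exceeds $\sqrt T$ when $\alpha>d$.

The experiments of [1] use $\alpha=5/2$ and $d=1$. There the two thresholds are $T^{5/12}$ and $T^{5/7}$, and $\nu=25/169$. At the spacing $L\approx\sqrt T$ permitted by (1.1), every strategy can be made to lose a factor of about $T^{1/16}$ in some period.

Later work on total regret treats change-points chosen in advance. Hong, Li and Tewari [10] obtain $\tilde O(\sqrt K\,T^p)$ without a spacing condition. Gerogiannis et al. [7] transfer stationary rates under a sufficient spacing condition, with changes visible on a fixed cover. Neither work identifies a necessary condition.

The closest lower bounds concern finitely many arms. Our proof of Theorem 3.2 starts from the window argument of [6, 4], and a trade-off with the exponent $\theta$ also appears in adaptation to smoothness [8]. Adversaries that withdraw a good arm in response to the agent are used by Marinov and Zimmert [12] and by Qian and Wei [14].

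The bounds of [12, 14] rely on the agent having small static regret even in a changing environment. Here the agent may pay more as soon as changes occur, so it is enough for it to notice them. We must therefore hide a polynomially long sequence of changes, each of size $\Delta$ and each irrevocable for $L$ steps.

**Remark 3.1.** We compare with the theorem of [1] as printed. Its proof takes the Matérn eigenvalues to decay as $j^{-(2\alpha+d)}$, which agrees with the true rate $j^{-(2\alpha+d)/d}$ only for $d=1$. Nothing below relies on that theorem.

## 4 Future work

- For $\kappa>(T/L)^{c_0}$ we give a lower bound on $\Pi_{\rm tot}$ but not its exact order.
- The matching strategies beyond the thresholds use $L$ and $\Delta$. The cost of not knowing them is open.
- Our detector needs the functions to be chosen in advance. If they may also react, the threshold could move.

## Appendix A. Proof of the lower bounds

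Both prices are at least a constant, by [15] with $K=1$. So we may fix a strategy whose worst-case ratio is at most some $\rho\ge1$ and bound $\rho$ from below. In this appendix $\gamma=\rho T^{-q}$.

### A.1 The functions

The Matérn space consists of the restrictions of $H^{\alpha+d/2}(\mathbb R^d)$, with an equivalent norm [17]. Hence a fixed smooth bump rescaled to width $h\le1$ has norm at most $Ch^{-\alpha}$.

For small $\varepsilon$, the right half of $\mathcal X$ therefore contains disjoint cubes $A_0,\dots,A_N$ with $N\asymp\varepsilon^{-d/\alpha}$. They support bumps $\chi_j\ge0$ with maximum $1$ and $\|\varepsilon\chi_j\|_k\le1/6$.

Fix smooth $\psi,\omega\ge0$ supported in the left half, with $\|\psi\|=1$, $\|\omega\|_k\le1/4$, and $\omega\ge c$ on the support of $\psi$. Take $\Delta_0\le1/(4\|\psi\|_k)$ and put
$$f_0=\varepsilon\chi_0-\omega.$$
We may add a *bump* $2\varepsilon\chi_j$ with $j\ge1$, a *decoy* $-\Delta\psi$, or both, and stay in the unit ball. The decoy makes a change large in $\mathcal L_2$ in a region that is expensive to sample.

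Let $A=A_1\cup\dots\cup A_N$, and let $\delta=\varepsilon-f_0$ be the one-step regret under $f_0$. Then
$$\varepsilon\mathbf 1_A\le\delta,\qquad\psi^2\le C\delta.\tag{A.1}$$
Write $\mathbb P_0$ for the law in the stationary environment $f_0$.

**Lemma A.1.** For any two integers $w_1,w_2\le T/8$ there is an integer $s\in[T/4,T/2]$ with
$$\mathbb E_0\sum_{s<t\le s+w}\delta(X_t)\le15\gamma w\qquad\text{for }w=w_1,w_2.$$

*Proof.* We have $\mathbb E_0R_T\le\rho T^p=\gamma T$. There are at least $T/5$ values of $s$, so the left side averages to at most $5\gamma w$. Each inequality thus fails for at most a third of them. ∎

### A.2 Reactive change-points

Let $\kappa\le(T/L)^{c_0}$, and suppose for a contradiction that
$$\rho^{1+1/q^2}(\log T)^{1+2/q}\le\kappa.\tag{A.2}$$
With $c$ small and $C_1$ large, set
$$\varepsilon=\rho^{1/q}\gamma\log^2T,\qquad W=\Big\lfloor\frac{T}{\rho^{1/q}\log T}\Big\rfloor,\qquad m=\Big\lfloor\frac c{\varepsilon^2\log T}\Big\rfloor,$$
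$$Q=Nm,\qquad K_0=\Big\lceil\frac{C_1\gamma W}{\varepsilon Q}\Big\rceil.$$
Then $Q\asymp\varepsilon^{-1/q}/\log T$, and
$$\frac WQ\asymp\rho^{1/q^2}(\log T)^{2/q},\qquad\frac{\gamma W}{\varepsilon Q}\asymp\rho^{p/q^2}(\log T)^{2/\theta}.$$
Both ratios exceed $1$. Since $\Delta^2\gamma L=\rho/\kappa$, assumption (A.2) gives
$$\Delta^2\gamma LW/Q=o(1).\tag{A.3}$$

Both $\rho$ and $\log T$ are at most $\kappa$. Hence $\varepsilon\le\kappa^CT^{-q}$, $K_0\le\kappa^C$, $W\ge\kappa^{-C}T$, $N\ge\kappa^{-C}T^{1-2q}$ and $\varepsilon/N\le\kappa^CT^{-p}$. Moreover $\Delta^2=T^{-p}(T/L)/\kappa$ and $T\ge T/L\ge\kappa^{1/c_0}$. For small enough $c_0$ we get
$$m\to\infty,\qquad K_0^2=o(N),\qquad K_0L=o(W),\qquad\varepsilon/N\le\Delta^2.\tag{A.4}$$

**The environment.** Take $s$ from Lemma A.1 for the lengths $2L$ and $W$, and call $(s,s+W]$ the window. Up to step $s$ the function is $f_0$. Then come rounds $r=1,\dots,K_0$. Round $r$ uses independent uniform variables
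$$J_r\in\{1,\dots,N\},\qquad U_r\in\{1,\dots,m\},\qquad U_r'\in\{1,\dots,Q\},$$
and has two parts.

- A *pause* lasts $2L$ steps. The function is $f_0-\Delta\psi$ in its first half and $f_0+2\varepsilon\chi_{J_r}$ in its second half.
- A *watch* follows, with the function unchanged. It ends once, counting from its start, $A_{J_r}$ has been played $U_r$ times or $A$ has been played $U_r'$ times.

No change is made after the last round or after the window. For each value of the hidden variables this is a reactive $(L,\Delta)$-environment.

The *record* consists of the actions, rewards and ends of watches, up to the end of the window or of the last round, whichever comes first. Let $\mathbb P_2$ be its law. Let $\mathbb P_1$ be its law when the function is replaced by $f_0$ during pauses. We include the agent's random seed in the record.

**Step 1: watches can be simulated in the stationary environment.** Condition on the record at the start of a watch and on $U_r'$. Let $\sigma$ be the time of the $U_r'$-th play of $A$, or $s+W$ if that is earlier.

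Let $n_j(t)$ count the plays of $A_j$ since the start of the watch. Let $\Lambda_{j,u}$ be the likelihood ratio of $f_0+2\varepsilon\chi_j$ to $f_0$ on the first $u$ of them. Put
$$B_t=\frac1Q\sum_{j=1}^N\sum_{u=1}^{n_j(t)\wedge m}\Lambda_{j,u},\qquad\bar\Lambda_t=\frac1Q\sum_{j=1}^N\sum_{u=1}^m\Lambda_{j,u\wedge n_j(t)}\ \ge B_t.$$
Average over $(J_r,U_r)$. Under $\mathbb P_1$, the data of a watch ending at time $t$ have the following density with respect to $\mathbb P_0$:
$$B_t-B_{t-1}\quad\text{if }t<\sigma,\qquad\bar\Lambda_\sigma-B_{\sigma-1}\quad\text{if }t=\sigma.$$

Now define pauses and watches under $\mathbb P_0$ too, without affecting the rewards. A watch ends at $\sigma$, or earlier when $B_t$ first reaches an independent uniform variable on $[0,1]$. The corresponding densities are
$$B_t\wedge1-B_{t-1}\wedge1\quad\text{if }t<\sigma,\qquad1-B_{\sigma-1}\wedge1\quad\text{if }t=\sigma.$$
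The $L^1$-distance between the two laws is
$$\mathbb E_0\Big[(B_{\sigma-1}-1)_++\big|\bar\Lambda_\sigma-1-(B_{\sigma-1}-1)_+\big|\Big]=\mathbb E_0|\bar\Lambda_\sigma-1|.$$

The process $\bar\Lambda$ is an average of $N$ martingales, one per cube. They are orthogonal, because at most one moves at each step. Each has mean $1$ and second moment at most $e^{4m\varepsilon^2}\le2$. So the distance is at most $N^{-1/2}$. Coupling round by round and using (A.4),
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le K_0N^{-1/2}=o(1).$$

**Step 2: the agent cannot anticipate the pauses.** Under $\mathbb P_0$, $\log\Lambda_{j,u}$ for $u\le m$ is bounded above by a martingale with conditionally Gaussian increments and total variance at most $4c/\log T$. Take a union bound over cubes and starting times. With probability $1-o(1)$, all these likelihood ratios are at most $2$. Condition on an entire trajectory with this property.

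Given its start, a watch ends at a given $t<s+W$ with probability at most $3/Q$, and only if $X_t\in A$. So a watch starting in an interval with at most $Q/6$ plays of $A$ is followed by another one in that interval with probability at most $1/2$. Splitting into such intervals, an interval with $n$ plays of $A$ contains at most $C(1+n/Q)$ starts in expectation.

A watch contains at most $Q$ plays of $A$. Therefore *some* watch ends at $t$ with probability at most $C/Q$. A given step then lies in a pause other than the first with probability at most $CL/Q$.

Let $Z$ be the sum of $\delta(X_t)$ over the pauses in the window. On the trajectories above, Lemma A.1 bounds the expectation of $Z$ by
$$30\gamma L+C\gamma LW/Q\le C'\gamma LW/Q.$$
With (A.1), it also bounds the expected number of watches by $C\gamma W/(\varepsilon Q)$. Let $\mathcal E$ be the event that fewer than $K_0$ watches start and
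$$Z\le z:=C_1\gamma LW/Q,\qquad\sum_{s<t\le s+W}\delta(X_t)\le C_1\gamma W.$$
For large $C_1$, Markov's inequality gives $\mathbb P_0(\mathcal E)\ge0.9$. By Step 1, $\mathbb P_1(\mathcal E)\ge0.8$.

**Step 3: the pauses go unnoticed.** Add the hidden variables to the record. Stop it just before the reward of the first step at which the running sum $Z$ exceeds $z$. The stopped record determines $\mathcal E$. We bound the divergence $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)$ of the stopped records by the chain rule. Only pauses contribute.

A step in the first half of a pause contributes $\Delta^2\psi(X_t)^2/2\le C\Delta^2\delta(X_t)$.

A step in the second half contributes $2\varepsilon^2\chi_{J_r}(X_t)^2$. Under $\mathbb P_1$, the index $J_r$ is independent of $X_t$ and of everything observed before. Averaging over $J_r$ bounds the contribution by $2(\varepsilon/N)\delta(X_t)\le2\Delta^2\delta(X_t)$.

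The divergence is thus at most $C\Delta^2z$, which is $o(1)$ by (A.3). Pinsker's inequality gives $\mathbb P_2(\mathcal E)\ge1/2$.

**Step 4: the regret.** A bump is present at all but $K_0L=o(W)$ steps of the window. On $\mathcal E$, the set $A$ is played at most $C_1\gamma W/\varepsilon=o(W)$ times. Each remaining step costs at least $\varepsilon$, so $\mathbb ER_T\ge\varepsilon W/4$.

All periods but the first and last lie in the window, and there are at most $2K_0$ of them. By concavity,
$$\sum_iT_i^p\le2T^p+(2K_0)^qW^p\le2T^p+C\varepsilon W\Big(\frac{\gamma\log T}{\varepsilon}\Big)^q\le\frac{C\varepsilon W}{\rho\log^qT}.$$
This contradicts $\mathbb ER_T\le\rho\,\mathbb E\sum_iT_i^p$, which holds for every value of the hidden variables and hence on average. So (A.2) is false, and $\rho\gtrsim\kappa^\nu$.

**Large $\kappa$.** Let $\kappa>(T/L)^{c_0}$ and put $\kappa'=(T/L)^{c_0/2}$. Increasing $\Delta$ or $L$ shrinks the class. Increase $\Delta$ until $\kappa=\kappa'$. If $\Delta_0$ is reached first, also increase $L$ to $\lceil T^q/(\Delta_0^2\kappa')\rceil\le\sqrt T$, which gives $\kappa\in[\kappa'/2,\kappa']$. The case already proved applies to the new parameters. ∎

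### A.3 Fixed change-points

**Lemma A.2.** There is $c_1>0$ with the following property. If integers $w\le n$ satisfy $L\le n\le T/8$ and $1\le\gamma w\le c_1\Delta^{-2}$, then
$$\rho n^p\ge c\,w^{1-\theta}\gamma^{-\theta}.$$

*Proof.* Take $\varepsilon=c'(\gamma w)^{-\theta}$ with $c'$ small, so that $N\ge4$. Take $s$ from Lemma A.1 for the length $w$. By (A.1), some cube $A_j$ with $j\ge1$ is played during $(s,s+w]$ at most $\min\{w,15\gamma w/\varepsilon\}/N$ times in $\mathbb P_0$-expectation.

Use $f_0+2\varepsilon\chi_j-\Delta\psi$ on $(s,s+n]$ and $f_0$ elsewhere. This is an $(L,\Delta)$-environment. Up to step $s+w$, the divergence of $\mathbb P_0$ from its law is at most
$$C\gamma w(\varepsilon^{1/\theta}+\Delta^2)\le1/8$$
for small $c'$ and $c_1$. By Pinsker's inequality, $A_j$ is now played during $(s,s+w]$ at most $w/N+w/4\le w/2$ times in expectation. Hence $\rho n^p\ge\mathbb ER^{(2)}\ge\varepsilon w/2$. ∎

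*Proof of the lower bound in Theorem 3.2.* If $L>T/8$, then $\rho_2$ is bounded and there is nothing to prove. So assume $L\le T/8$. We may also assume $\rho\le\rho_1$, so that $\gamma\le1$. Take $\Delta_0^2\le c_1/2$ and apply Lemma A.2.

- If $\gamma L\le1$, take $w=n=\lceil1/\gamma\rceil$. Then $\rho\ge c\gamma^{-q}$, so $\rho\ge c\rho_1$.
- If $1<\gamma L\le c_1\Delta^{-2}$, take $w=n=L$. Then $\rho^{1+\theta}\ge c(T/L)^{q\theta}$, so $\rho\ge c\rho_2$.
- Otherwise take $n=L$ and $w=\lfloor c_1/(\gamma\Delta^2)\rfloor$. Then $\rho L^p\ge c\Delta^{-2(1-\theta)}/\gamma$, so $\rho\ge c\rho_3$. ∎

## Appendix B. Proof of the upper bounds

We work on the events of Lemma D.1 and of Lemma C.1 for every tracker. Each further event said to hold *with high probability* (w.h.p.) fails with probability at most $T^{-3}$ per stage. All failures together add $O(1)$ to the expected regret.

An episode raises no alarm while it lies within one period. For the probes this is Lemma D.1. For (2.1), Lemma C.1 gives $V\le f^*$ and $\sum(f^*-y_t)\le2\ell\Phi_\gamma(H)$.

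Hence each period meets at most two episodes and $O(\log T)$ stages. An episode that reaches a stage of length $H$ has at least $H$ steps. Subadditivity of $t\mapsto t^p$ then gives
$$\sum_{\rm stages}H^p\le C\sum_iT_i^p.\tag{B.1}$$
A *piece* is the set of main steps in one stage and one period. A piece $I$ has regret at most $\min\{2|I|,\ell\Phi_\gamma(|I|)\}$.

### B.1 Theorems 3.3 and 3.2

Here $b=1$ and $\mathcal N=\emptyset$.

**Lemma B.1.** Suppose $\gamma\ge\gamma_*$ whenever the current episode has met at most two periods, and let $D=\lceil Cn^*/\gamma_*\rceil$. If $L\ge2D$, then w.h.p. every change is followed by an alarm within $D$ steps.

*Proof.* Generate the moves by comparing independent uniform variables with $\gamma$. By Chernoff's bound, w.h.p. any $D$ consecutive variables include $n^*$ below $\gamma_*$.

By induction, the episode running at $\tau_i$ started in period $i$ and contains at least $L-D\ge D$ of its steps. So period $i$ is probed. Within $D$ further steps an alarm is raised or period $i+1$ is probed, and the latter forces an alarm by Lemma D.1. ∎

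*Proof of Theorem 3.3.* Lemma B.1 applies with $\gamma_*=(2M)^{-q}/2$, so each stage has at most two pieces. Their regret is at most $C\ell H^p$, and the expected number of probes in the stage is at most $H^p$. Apply (B.1). ∎

*Proof of the upper bound in Theorem 3.2.* Take $\rho=\max\{1,\min_j\rho_j\}$ and $\gamma_*=\rho T^{-q}/2$. Let $\Psi(t)=\min\{t,t^{1-\theta}\gamma_*^{-\theta}\}$.

A stage that shares $n$ steps with period $i$ has $\gamma n\le\rho n^p$. This bounds both the probes and the first term of $\Phi_\gamma$, so
$$\mathbb ER^{(i)}\lesssim\rho T_i^p+\Psi(T_i).$$

- If $\rho\ge\rho_1$, then $\Psi(t)/t^p\le\gamma_*^{-q}\lesssim\rho$ for all $t$.
- If $\rho\ge\rho_2$, then $\Psi(t)/t^p\le L^{-q\theta}\gamma_*^{-\theta}\lesssim\rho$ for all $t\ge L$.
- If $\rho\ge\rho_3$, then $D^{1-\theta}\gamma_*^{-\theta}\lesssim\Delta^{-2(1-\theta)}/\gamma_*\lesssim\rho L^p$. When $L<2D$, this again gives $L^{-q\theta}\gamma_*^{-\theta}\lesssim\rho$.

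It remains to treat $\rho\ge\rho_3$ with $L\ge2D$. By Lemma B.1, the earlier episode takes at most $D$ steps of period $i$, and $\Psi(D)\lesssim\rho L^p$. The episode that starts in period $i$ has $H\le T_i$ there, so it contributes $\lesssim\rho T_i^p$. ∎

### B.2 Theorem 3.1

Take $\rho=\max\{1,\kappa\}^\nu$, $b=n^*$ and $\mathcal N\neq\emptyset$. Since $\Delta^{-2}=\kappa LT^{-q}$, we have $b\le L/8$ when $c_0<q$.

Fix a stage. We bound its regret by $\lesssim\rho(H^p+\sum_I|I|^p)$, where $I$ runs over its pieces and the cost of bursts and audits is taken in expectation. By (B.1), this proves the theorem. We discard the last step of the stage at a cost of $2$. Thus no alarm occurs in the steps considered, and $V$ denotes its value at their end.

**Step 1: bursts and audits.** Any $\lfloor L/2\rfloor$ consecutive steps of an audit contain $b$ probes. Two consecutive probed periods force an alarm, so an audit meets at most three periods. Its regret is therefore $\lesssim n^p+bn/L$.

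If $H\ge b$, there are at most $2H/b$ moves, so bursts and audits cost $\lesssim\gamma H$ in expectation. If $H<b$, there is one move, and it is a burst or an audit with probability at most $2\gamma$. The same bound follows. Finally, $\gamma H\le\rho H^p$.

**Step 2: there are few pieces.** Consider a period starting in the stage. If an audit with at least $L/2$ steps left is running, the period is probed unless the stage ends first. Otherwise a new move starts after at most $L/2$ steps. The first burst or audit among the next $\lfloor L/(4b)\rfloor$ moves, if there is one, then supplies $b$ probes.

So, with conditional probability at least $\pi=c\min\{1,\gamma L/b\}$, within the first $L$ steps of the period either it is probed or the stage ends.

Let $i_0$ be the first period probed in this way. Of any two consecutive later functions, one is at distance at least $\Delta/2$ from $f_{i_0}$, and which one is determined in advance. Probing its period forces an alarm. Hence w.h.p. the number of pieces is at most
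$$\frac{C\log T}{\pi}\lesssim1+\frac{H^q}{\Delta^2L}.\tag{B.2}$$

If $H^q\le\Delta^2L$, the main steps cost $\lesssim\Phi_\gamma(H)\lesssim\rho H^p$, and we are done. So assume $H^q>\Delta^2L$. Then $\kappa>1$, there are $\lesssim\kappa$ pieces, and $H/L\ge\kappa^{1/c_0-1/q}$. For small $c_0$ this gives
$$\rho H^{-q}/2\le\gamma\le L^{-q},\qquad\kappa^2L^{1-2q}\le H^{1-2q}.\tag{B.3}$$

**Step 3: comparison with $V$.** For a piece $I$ in period $i$, put $g_I=f_i^*-V$. Since (2.1) fails, the regret of the main steps is at most
$$\sum_I|I|g_I+3\ell\Phi_\gamma(H).$$
By Lemma C.1 and the definition of $V$,
$$|I|g_I\le3\ell\Phi_\gamma(|I|).\tag{B.4}$$
Similarly, if the first $n$ steps of an audit of size $n$ lie in period $i$, at least $n/2$ of them belong to its tracker. Then
$$V\ge f_i^*-C_2\ell n^{-q}\tag{B.5}$$
for a constant $C_2\ge6$.

**Step 4: audits find the long pieces with large $g_I$.** Let $D=Cb\log T/\gamma$. We claim that w.h.p., for every $n\in\mathcal N$,
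$$\sum\big\{|I|:\ |I|>4D,\ g_I>C_2\ell n^{-q}\big\}\lesssim1/a_n.\tag{B.6}$$

W.h.p. any $C\log T/\gamma$ consecutive moves include a burst. So a period is probed once its piece has $D$ steps.

Given $v$, call a move *eligible* if it starts in an already probed period with $f_i^*\ge v$. Eligibility is determined before the move is drawn. So w.h.p., for all $n$ and all $v\in\{f_1^*,\dots,f_T^*\}$, at most $C\log T/(ba_n)$ eligible moves occur before the first eligible audit of size $n$.

Let $v$ be the smallest of these values that exceeds $V+C_2\ell n^{-q}$. If there is none, the sum in (B.6) is empty. No eligible audit of size $n$ can be completed. Indeed, if its period ends within its first $n$ steps, the audit probes the next period and raises an alarm. Otherwise (B.5) contradicts the choice of $v$.

Eligible moves therefore contain $\lesssim1/a_n$ main steps. They cover all but $D+b$ steps of each piece in (B.6), and so at least half of it. This proves the claim.

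**Step 5: summation.** Put $\varepsilon=\rho^{1+1/q}H^{-q}$ and divide the pieces into three groups.

*Pieces with $g_I\le2C_2\ell\varepsilon$.* If $|I|\le H\rho^{-1/q^2}$, then $\varepsilon|I|\le\rho|I|^p$. Otherwise (B.3) gives
$$|I|^{1-\theta}\gamma^{-\theta}\lesssim(H/|I|)^{q\theta}\rho^{-\theta}|I|^p\le\rho|I|^p,$$
and we use (B.4). In both cases $|I|g_I\lesssim\rho|I|^p$.

*Pieces with $|I|\le\max\{4D,L^p/\gamma\}$.* Here $|I|\lesssim\kappa L^p/\gamma$, because $\Delta^{-2}\le\kappa L^p$. By (B.2)–(B.4), their total contribution is
$$\lesssim\gamma H+\kappa^2L^{1-2q}/\gamma\lesssim\rho H^p.$$

*All other pieces.* By (B.3) and (B.4), $2C_2\ell\varepsilon<g_I\le6\ell L^{-q}$. Hence $C_2\ell n^{-q}<g_I\le2C_2\ell n^{-q}$ for some $n\in\mathcal N$ with $n\le\varepsilon^{-1/q}\le H$. By (B.6), the pieces with a given $n$ contribute
$$\lesssim\frac{n^{1-2q}+n^pb/L}{\gamma}\lesssim H^p+\frac{\kappa\,\varepsilon^{-p/q}}{\rho}=H^p\big(1+\kappa\rho^{-1/q^2}\big)\le2\rho H^p.$$
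The last step uses $\kappa=\rho^{1+1/q^2}$. There are $O(\log T)$ values of $n$. ∎

## Appendix C. Analysis of the tracker

We use the ridge estimator and bias correction of [11, 18] at all resolutions at once. The resolutions are combined by a product update with several learning rates [5, 4], with an additive term in the spirit of fixed share [9].

**Features.** Extend $f$ to $H^{\alpha+d/2}(\mathbb R^d)$, multiply it by a fixed smooth cutoff equal to $1$ on $\mathcal X$, and expand it in a Fourier series on a larger cube. This gives $f(x)=\langle\vartheta_f,\phi(x)\rangle$ on $\mathcal X$, with $\|\vartheta_f\|_{\ell^2}\le\|f\|_k$ and $\phi_u(x)^2\le C(1+|u|)^{-2\alpha-d}$ for $u\in\mathbb Z^d$.

For any distribution $\pi$, with $\Sigma_\pi=\mathbb E_\pi\phi\phi^\top$, and any $0<\lambda\le1$,
$$\operatorname{tr}\Sigma_\pi(\Sigma_\pi+\lambda)^{-1}\le\sum_u\min\{1,(\Sigma_\pi)_{uu}/\lambda\}\le C_0\lambda^{-d/(2\alpha+d)},\tag{C.1}$$
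where $C_0\ge1$.

Let $G$ be a grid of mesh $1/T$. Since $\alpha>1$, the unit ball is uniformly Lipschitz, so restricting to $G$ costs $O(1)$ in total. For $j=1,\dots,J=\lceil\log_2T\rceil$ put
$$\lambda_j=2^{-j/q},\qquad N_j=C_02^{jd/\alpha},\qquad e_j=\sqrt{\lambda_jN_j}=\sqrt{C_0}\,2^{-j}.$$
Let $\pi_j$ maximize $\log\det(1+\Sigma_\pi/\lambda_j)$ over distributions on $G$. The first-order condition and (C.1) give $\phi(x)^\top(\Sigma_{\pi_j}+\lambda_j)^{-1}\phi(x)\le N_j$ for all $x\in G$.

**The procedure $\mathrm{Track}(\gamma)$.** Clip rewards to $[-Y,Y]$, where $Y=1+\sqrt{12\log T}$. Put $\eta_j=\gamma/(C_3Y^2JN_j)$ with $C_3$ large. Keep a weight $w(j,x)$ for each $j$ and $x\in G$, initially $1$.

At each step let $\mu(j,x)\propto\eta_jw(j,x)$ be a probability distribution. Draw $(j_t,X_t)$ from
$$P(j,x)=(1-\gamma)\mu(j,x)+\gamma\pi_j(x)/J.$$
With $m_j=\sum_xP(j,x)$, compute
$$S_j=\sum_xP(j,x)\phi(x)\phi(x)^\top+m_j\lambda_j,$$
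and, for each pair $(j,x)$,
$$v=\phi(x)^\top S_j^{-1}\phi(x),\qquad\beta=\sqrt{m_j\lambda_jv},\qquad\hat f=\mathbf 1\{j_t=j\}\,\phi(x)^\top S_j^{-1}\phi(X_t)\,y_t,$$
$$z=\eta_j\big[\hat f-y_t+\beta+12\eta_jY^2v-2e_j-(4+4e_1)\gamma\big].$$
Update $w\leftarrow w(1+z)+1$.

**Lemma C.1.** Let the tracker play at most $T$ steps, the reward function of each step being determined before its draw. With probability at least $1-T^{-3}$, every set $I$ of its consecutive steps satisfies $|\sum_I\xi_t|\le\ell\sqrt{|I|}$. Moreover, if the function equals $f$ throughout $I$, then
$$\sum_{t\in I}\big(f^*-f(X_t)\big)\le\ell\,\Phi_\gamma(|I|).$$

*Proof.* The first claim follows from Gaussian tails and a union bound. For the second, replace $\xi_t$ by $\xi_t\mathbf 1\{|\xi_t|\le Y-1\}$. This keeps the noise centered, makes clipping inactive, and changes the process with probability at most $2T^{-5}$. Let $\mathbb E_t$ be the expectation given the past, and put $\bar f=\mathbb E_ty_t$.

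*The estimator.* The choice of $\pi_j$ and (C.1) give
$$v\le JN_j/\gamma,\qquad\sum_xP(j,x)v\le N_j.$$
By Cauchy–Schwarz, $|\hat f|\le YJN_j/\gamma$ and $\sum_xP(j,x)\beta\le m_je_j$. Also
$$|\mathbb E_t\hat f-f(x)|=m_j\lambda_j|\phi(x)^\top S_j^{-1}\vartheta_f|\le\beta,\qquad\mathbb E_t\hat f^2\le Y^2v,\qquad\beta^2\le v.$$
For large $C_3$ it follows that $|z|\le1/2$ and $\mathbb E_tz^2\le\eta_j^2(6Y^2v+CY^2)$. Since $\eta_jY^2\le\gamma$,
$$\mathbb E_tz-2\mathbb E_tz^2\ge\eta_j\big(f(x)-\bar f-2e_j-C\gamma\big).\tag{C.2}$$

*The total weight.* The sum $\sum w\,\mathbb E_tz$ is a positive multiple of $\langle\mu,\mathbb E_tz/\eta\rangle$, which is at most
$$\langle\mu,f-\bar f\rangle+2\langle\mu,\beta-e\rangle+12Y^2\langle\mu,\eta v\rangle-(4+4e_1)\gamma.$$
The first term is at most $2\gamma$. Since $\mu\le P/(1-\gamma)$,
$$\langle\mu,\beta\rangle\le\frac{\sum_jm_je_j}{1-\gamma}\le\langle\mu,e\rangle+2\gamma e_1,\qquad12Y^2\langle\mu,\eta v\rangle\le24Y^2\sum_j\eta_jN_j\le2\gamma.$$
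So the sum is nonpositive, and the expected total weight grows by at most $J|G|$ per step. By Markov's inequality, all weights stay below $T^C$ with probability at least $1-T^{-4}$. Weights are at least $1$, so on this event $\prod_{t\in I}(1+z_t)\le T^C$ for all $I,j,x$.

*The comparator.* For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Hence
$$\prod_{t\in I}\frac{\exp(\mathbb E_tz_t-2\mathbb E_tz_t^2)}{1+z_t}$$
has mean at most $1$. With probability at least $1-T^{-4}$, it is below $T^C$ for all $I,j,x$. Multiplying the two bounds and using (C.2),
$$\sum_{t\in I}\big(f(x)-\bar f_t\big)\le C\Big(\gamma|I|+2^{-j}|I|+\frac{2^{jd/\alpha}\log^3T}{\gamma}\Big).$$
If $\gamma|I|\ge1$, take the best grid point and $2^{-j}\asymp(\gamma|I|)^{-\theta}$. If $\gamma|I|<1$, use the trivial bound $2|I|\le2\Phi_\gamma(|I|)$. Finally, Azuma's inequality replaces $\bar f_t$ by $f(X_t)$ at a cost of $C\sqrt{|I|\log T}$. ∎

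## Appendix D. Formal treatment of the detector

**Lemma D.1.** With probability at least $1-T^{-2}$, both of the following hold.

1. The probes raise no alarm while the episode lies within one period.
2. If periods $i,j$ with $\|f_i-f_j\|\ge\Delta/2$ are probed in one episode, an alarm is raised by the time the second is probed.

*Proof.* The noise values at successive probes of a point are independent standard Gaussians. By a union bound over points and runs, with probability at least $1-2T^{-3}$ every interval built within one period contains the true value. This gives the first claim.

For the second we may assume $n^*\le T$. Put $a=\Delta^2/(24\log T)$ and $g=f_i-f_j$, and note that $g^2\le4$ and $4/a\le T$. Since $g$ is deterministic,
$$\sum_{u\le4/a}\mathbb P\{g(x_u)^2\ge ua\}=\mathbb E\lfloor g(x_1)^2/a\rfloor\ge6\log T-1.$$
The points are independent. So with probability at least $1-3T^{-4}$, every such pair has an index $u\le4/a$ with $|g(x_u)|\ge\sqrt{ua}$.

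By Chernoff's bound, with probability at least $1-T^{-3}$, any $n^*$ consecutive probes use each $u\le4/a$ at least $n^*/(4u\log T)$ times. For a large constant in $n^*$, both periods then give intervals at $x_u$ of half-width less than $\sqrt{ua}/4$. These intervals are disjoint. ∎
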